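\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[T1]{fontenc}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\ox}{\overline{x}}
\newcommand{\og}{\overline{\gamma}_{\Delta}}
\newcommand{\oN}{\overline{N}}
\newcommand{\of}{\overline{f}}
\newcommand{\uf}{\underline{f}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\begin{document}
\title{A short stability proof for on-line direct data driven control
with automatically updated tuning parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
This note gives a short, self-contained proof of the main theorem of
Tanaskovic, Fagiano, Novara and Morari \cite{source}: under their standing
assumptions and tuning rules, and with a long enough training record, their
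self-tuning controller stays feasible and the closed loop is finite gain
stable. In \cite{source}, ``long enough'' means that the estimated parameters
satisfy certain accuracy bounds. We prove the theorem in that sense. We also
prove, without assuming those bounds, that every sufficiently long record will
do if the data are dense and the radius of the noise estimator is small.
Density has to concern the whole regressor, as in the results invoked by
\cite{source}. An example shows that density of the state alone, which is what
is printed there, does not suffice.

The original argument starts from two convergence theorems for off-line
estimators \cite{FN}, transfers them to the on-line estimators, derives error
bounds uniform in time, and ends with a small gain induction. Here no estimate
is shown to converge to its true value. Two elementary properties of the
estimators give bounds on the ideal control input directly, and these bounds
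keep the state in a ball. No external result is needed.

\section{Problem formulation}
The setting is that of \cite{source}. The plant is
\[
x_{t+1}=g(x_t,u_t)+e_t,\qquad x_t\in\bR^{n_x},\quad u_t\in\bR,
\]
with $g$ unknown. Vector norms are arbitrary but fixed. We write $B_a$ for the
closed ball of radius $a$ about the origin in the space at hand, and
$\omega_t\doteq(x_t,x_{t+1})$. The training data are
$\mathcal D_N\doteq\{u_k,\omega_k\}_{k=-N}^{-1}$.

\begin{assumption}\label{A:noise}
There is $\epsilon>0$ with $e_t\in B_\epsilon$ for all $t$.
\end{assumption}
\begin{assumption}\label{A:lip}
The sets $X\subset\bR^{n_x}$ and $U\subset\bR$ are compact, and $g(x,\cdot)$
is $\gamma_g$-Lipschitz on $U$ for each $x\in X$.
\end{assumption}
\begin{assumption}\label{A:data}
Every training sample has $u_k\in U$ and $\omega_k\in X\times X$.
\end{assumption}
\begin{definition}\label{D:fgs}
A closed loop with references $r_t\in B_{\overline r}\subseteq X$ is finite
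gain stable if, for some constants $\lambda_1,\lambda_2,\beta\ge0$, all
references and all disturbances,
\[
\|\mathbf x\|_\infty\le\lambda_1\|\mathbf r\|_\infty
+\lambda_2\|\mathbf e\|_\infty+\beta .
\]
Here $\mathbf x=(x_1,x_2,\dots)$, and $\|\cdot\|_\infty$ is the supremum of
the norm over time.
\end{definition}
\begin{assumption}\label{A:stab}
Some Lipschitz feedback $u_t=f(x_t,r_{t+1})$ makes the loop finite gain stable.
\end{assumption}

The problem is to show that the controller recalled next is defined for all
$t\ge0$ and achieves finite gain stability.

\section{On-line direct control design method}
We recall only what the proof uses. The method is described in full in
\cite{source}; see also \cite{sysid,automatica}.

\subsection{Optimal inverse}
Following \cite{NFM}, the optimal inverse $f^*$ is a stabilizing Lipschitz
feedback of least inversion error. Its Lipschitz constant on $X\times X$ is
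$\gamma^*$, and $\delta>0$ bounds its residual:
\begin{equation}\label{E:res}
u_t=f^*(\omega_t)+d_t,\qquad |d_t|\le\delta
\quad\text{whenever } u_t\in U,\ \omega_t\in X\times X .
\end{equation}
Its gains $\lambda_1^*\ge0$, $\lambda_2^*>0$, $\beta^*\ge0$ have the meaning
given to them in the stability proof of \cite{source}. Namely, for bounded
$\mathbf v$, the solution of $x_{t+1}=g(x_t,f^*(x_t,r_{t+1}))+e_t+v_t$
from the given $x_0$ satisfies
\begin{equation}\label{E:gain}
\|\mathbf x\|_\infty\le\lambda_1^*\|\mathbf r\|_\infty
+\lambda_2^*\bigl(\|\mathbf e\|_\infty+\|\mathbf v\|_\infty\bigr)+\beta^* .
\end{equation}

\subsection{Updating the dictionary and the weights}
Let $\omega_t^+\doteq(x_t,r_{t+1})$. The applied input is $u_t=a_t^TK_t$,
where $K_t$ lists the values at $\omega_t^+$ of the kernels in the current
dictionary. A kernel centered at $\omega_t^+$, and equal to $1$ there, is added
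unless an existing one already exceeds a positive threshold in modulus at that
point. Thus $K_t\neq0$.

The weights are first moved towards agreement with recent measurements. The
result is then projected onto
\begin{equation}\label{E:slab}
\hat S_t^+\doteq\bigl\{a:\ \of_t(\omega_t^+)-m_t\le a^TK_t\le
\uf_t(\omega_t^+)+m_t\bigr\},\qquad
m_t\doteq\gamma_{\Delta,t}\|x_t\|+\sigma,
\end{equation}
to give $a_t$. The quantities in \eqref{E:slab} are specified below. Only this
last projection matters for the proof. Since $K_t\ne0$,
\begin{equation}\label{E:feas}
\hat S_t^+\neq\emptyset\iff \of_t(\omega_t^+)-\uf_t(\omega_t^+)\le2m_t .
\end{equation}

\section{Algorithm tuning}
Let $\hat\delta_s$, $\hat\gamma^*_s$, $\hat\gamma_{g,s}$ be the estimates of
$\delta$, $\gamma^*$, $\gamma_g$ after sample $s$ has been processed. Sample
$t$ contains $u_t$ and $x_{t+1}$, so the estimates in use at time $t\ge0$
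carry the index $t-1$. Given positive margins
$c_\delta,c_{\gamma^*},c_{\gamma_g}$, put
\[
G\doteq\hat\gamma_{g,-1}+c_{\gamma_g},\qquad
\ell_t\doteq\min\{\hat\gamma^*_{t-1},\hat\gamma^*_{-1}\}+c_{\gamma^*}.
\]
The functions in \eqref{E:slab} are the set membership bounds of \cite{MN},
formed with estimated constants:
\begin{equation}\label{E:env}
\begin{aligned}
\of_t(\omega)&\doteq\min_{-N\le k<0}
\bigl(u_k+\hat\delta_{-1}+c_\delta+\ell_t\|\omega-\omega_k\|\bigr),\\
\uf_t(\omega)&\doteq\max_{-N\le k<0}
\bigl(u_k-\hat\delta_{-1}-c_\delta-\ell_t\|\omega-\omega_k\|\bigr).
\end{aligned}
\end{equation}
The parameters $\sigma>0$, $\gamma_{\Delta,t}$ and $\og$ are to satisfy
\begin{equation}\label{E:tune}
0<\gamma_{\Delta,t}<\og<\frac1{G\lambda_2^*},\qquad
\of_0-\uf_0\le2\sigma\ \text{ on } B_{\ox}\times B_{\overline r},
\end{equation}
where $\ox>0$ is the solution of
\begin{equation}\label{E:xbar}
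\ox=\lambda_1^*\overline r
+\lambda_2^*\bigl(\epsilon+G(\og\ox+\sigma)\bigr)+\beta^* .
\end{equation}
These are rules (27), (40) and (41) of \cite{source}. Rule (41) also bounds
$\gamma_{\Delta,t}$ in terms of $\hat\gamma_{g,t}$, which we shall not need.

\subsection{On-line adaptation and closed loop stability}
Algorithms 2 and 3 of \cite{source} act on samples $(\xi_k,z_k)$, $k\ge-N$,
with a fixed radius $\rho>0$ and a memory horizon $\oN\ge N$. Write
$\Delta_{ij}\doteq\|\xi_i-\xi_j\|$ and $(y)_+\doteq\max\{y,0\}$. In closed
form, the algorithms return
\begin{align}
2\hat\varepsilon_s&=\max\bigl\{\|z_i-z_j\|:\ -N\le i\le j\le s,\
j-i\le\oN,\ \Delta_{ij}\le\rho\bigr\},\label{E:eps}\\
\hat\gamma_s&=\max_{(i,j)\in P_s}
\frac{(\|z_i-z_j\|-2\hat\varepsilon_s)_+}{\Delta_{ij}}.\label{E:gam}
\end{align}
A quotient with $\Delta_{ij}=0$ counts as $0$. The set $P_s$ consists of the
pairs with $\max\{-N,s-\oN\}\le i<j\le s$, together with a pair that attained
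the maximum at step $s-1$. (The quotients are the positive parts of the values
stored by Algorithm 3. Its newest values are nonnegative, so the two maxima
agree.)

The estimators have two properties.
\begin{itemize}
\item[(E1)] \emph{Suppose that $\|z_k-F(\xi_k)\|\le\varepsilon$ for $k\le s$,
where $F$ is $\gamma$-Lipschitz and $s\in\{-1,0\}$. Then
\[
\|z_i-z_j\|\le2\varepsilon+\gamma\rho+\hat\gamma_s\Delta_{ij},
\qquad -N\le i,j<0 .
\]}
Indeed, \eqref{E:eps} gives $2\hat\varepsilon_s\le2\varepsilon+\gamma\rho$,
and every training pair is still in $P_s$ because $\oN\ge N$.

\item[(E2)] \emph{The sum $2\hat\varepsilon_s+\rho\hat\gamma_s$ is
nondecreasing in $s$.}

Since $\hat\varepsilon_s$ is nondecreasing, we may assume
$\hat\gamma_{s-1}>0$. The maximizing pair at step $s-1$ then has
$\|z_i-z_j\|>2\hat\varepsilon_{s-1}$, so $\Delta_{ij}>\rho$ by \eqref{E:eps}.
This pair belongs to $P_s$, whence
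$\hat\gamma_s\ge\hat\gamma_{s-1}
-2(\hat\varepsilon_s-\hat\varepsilon_{s-1})/\rho$.
\end{itemize}
Property (E1) says that the estimate is consistent with the data, in the
spirit of the validation conditions of \cite{MN}. The idea of arguing from
such consistency, and not from closeness to the true Lipschitz constant,
appears in Calliess \cite[Section 2.3]{calliess}, for a fixed noise parameter
and unlimited memory. Property (E2) takes care of the changing noise estimate
and the finite memory.

The choice $(\xi_k,z_k)=(\omega_k,u_k)$ yields $\hat\delta_s$ and
$\hat\gamma_s^*$. The choice $(\xi_k,z_k)=(u_k,x_{k+1})$ yields
$\hat\gamma_{g,s}$. For the latter, \cite{source} writes
\[
x_{k+1}=g'(u_k)+\vartheta_k,\qquad g'\doteq g(x^*,\cdot),\qquad
\vartheta_k\in B_\zeta,
\]
where $x^*$ is a fixed state at which $\gamma_g$ is the least Lipschitz
constant of $g(x^*,\cdot)$. Like all other balls, $B_\zeta$ is taken here in
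the chosen norm. We regard $\mathcal D_N$ as the last $N$ samples of a record
indexed by all $k<0$, and put
$\Omega\doteq B_{\ox}\times(B_{\ox}\cup B_{\overline r})$.

\begin{assumption}\label{A:dense}
The closure of $\{(\omega_k,d_k)\}_{k<0}$ contains $\Omega\times B_\delta$,
and the closure of $\{(u_k,\vartheta_k)\}_{k<0}$ contains $U\times B_\zeta$.
\end{assumption}

This kind of joint density of regressor and noise, and the use of samples with
nearly extreme noise, come from \cite{FN}. Assumption 5 of \cite{source} is
printed with $x_k$ and $B_{\ox}$ in place of $\omega_k$ and $\Omega$; see
Section \ref{S:hyp}. The radius, which \cite{source} asks to be small, is to
satisfy
\begin{equation}\label{E:rho}
\gamma^*\rho<c_\delta,\qquad
\gamma_g\rho<\max_{u,u'\in U}
\bigl(\|g'(u)-g'(u')\|-(\gamma_g-c_{\gamma_g})|u-u'|\bigr).
\end{equation}
The maximum is positive by the choice of $x^*$, so every small $\rho>0$
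qualifies.

We call the closed loop trajectory \emph{admissible up to $t$} if
$\|x_0\|\le\ox$, and if $u_k\in U$ and $\|x_{k+1}\|<\ox$ for $0\le k<t$.

\begin{lemma}\label{L:main}
Suppose that Assumptions \ref{A:noise}--\ref{A:dense} and \eqref{E:rho} hold.
There is a finite $N_0$ such that, for $\oN\ge N\ge N_0$:
\begin{itemize}
\item[(a)] $\gamma_g\le G$;
\item[(b)] $\uf_t\le f^*\le\of_t$ on $\Omega$ whenever the trajectory is
admissible up to $t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $u,u'$ attain the maximum in \eqref{E:rho}, and let $n$ be a unit
vector with $g'(u)-g'(u')=\|g'(u)-g'(u')\|\,n$. Training samples $i,j$ with
$(u_i,\vartheta_i)$ and $(u_j,\vartheta_j)$ close enough to $(u,\zeta n)$ and
$(u',-\zeta n)$ satisfy
\[
\|x_{i+1}-x_{j+1}\|>2\zeta+\gamma_g\rho+(\gamma_g-c_{\gamma_g})|u_i-u_j| .
\]
Once $\mathcal D_N$ contains these two samples, (E1) gives
$\hat\gamma_{g,-1}>\gamma_g-c_{\gamma_g}$.

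(b) Now $\Delta_{ij}=\|\omega_i-\omega_j\|$. Let $L_N$ be the least
nonnegative number with
\[
|u_i-u_j|\le2\delta+\gamma^*\rho+L_N\Delta_{ij},\qquad -N\le i,j<0 .
\]
By \eqref{E:res}, $L_N$ increases to a limit $L\le\gamma^*$, and with $L$ the
inequality holds for all $i,j<0$. Letting $(\omega_j,d_j)$ tend to
$(\omega,\delta)$ and to $(\omega,-\delta)$, we get
\[
|u_i-f^*(\omega)|\le\delta+\gamma^*\rho+L\|\omega-\omega_i\|,
\qquad \omega\in\Omega,\ i<0 .
\]
In view of \eqref{E:env}, it remains to show that
\begin{equation}\label{E:goal}
\hat\delta_{-1}+c_\delta\ge\delta+\gamma^*\rho,\qquad
\hat\gamma^*_s\ge L-c_{\gamma^*}\quad(-1\le s<t).
\end{equation}

As $N$ grows, $\hat\delta_{-1}$ increases to
$D\doteq\frac12\sup\{|u_i-u_j|: i,j<0,\ \Delta_{ij}\le\rho\}$. Samples near
$(\omega,\pm\delta)$ show that $D\ge\delta$. Take $N_0$ so large that, for
$N\ge N_0$, (a) holds and
\[
L-L_N\le c_{\gamma^*}/2,\qquad
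D-\hat\delta_{-1}\le\min\{c_\delta-\gamma^*\rho,\ \rho c_{\gamma^*}/4\}.
\]
This gives the first inequality in \eqref{E:goal}. By admissibility and
\eqref{E:res}, $(\omega_k,d_k)\in\Omega\times B_\delta$ for $0\le k<t$; note
that $\Omega\subseteq X\times X$ by Assumptions \ref{A:data} and
\ref{A:dense}. So for $s\in\{-1,0\}$ with $s<t$, (E1) gives
$\hat\gamma_s^*\ge L_N\ge L-c_{\gamma^*}/2$.

Finally let $1\le s<t$, and consider $i<j$ with $1\le j\le s$ and
$\Delta_{ij}\le\rho$. The point $\omega_j$ is interior to $\Omega$. Hence, for
small $\tau>0$, the point $\omega'=\omega_j+\tau(\omega_i-\omega_j)$ lies in
$\Omega$, and $\|\omega'-\omega_i\|<\rho$. Both $(\omega_i,d_i)$ and
$(\omega',d_j)$ are in the closure of the training samples, so
$|u_i-f^*(\omega')-d_j|\le2D$. Letting $\tau\to0$ gives $|u_i-u_j|\le2D$.
Therefore $\hat\delta_s\le\max\{\hat\delta_0,D\}$, so
$\hat\delta_s-\hat\delta_0\le D-\hat\delta_{-1}\le\rho c_{\gamma^*}/4$. By
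(E2), $\hat\gamma_s^*\ge\hat\gamma_0^*-c_{\gamma^*}/2\ge L-c_{\gamma^*}$.
\end{proof}

The number $N_0$ is determined by the plant, $f^*$, the record, $\rho$ and the
margins. It does not depend on $\oN$, $\sigma$, $\ox$ or the signals arriving
on-line. One last assumption from \cite{source} keeps the loop in the region
where $g$ is Lipschitz.

\begin{assumption}\label{A:cont}
$B_{\ox}\subseteq X$, and $f^*(\omega)+w\in U$ for all
$\omega\in B_{\ox}\times B_{\overline r}$, $t\ge0$ and
$|w|\le\gamma_{\Delta,t}\ox+\sigma$.
\end{assumption}

\begin{theorem}\label{T:main}
Suppose that Assumptions \ref{A:noise}--\ref{A:stab} and \ref{A:cont} and the
rules \eqref{E:tune}--\eqref{E:xbar} hold, and that $x_0\in B_{\ox}$. Suppose
also that either
\begin{itemize}
\item[(i)] Assumption \ref{A:dense} and \eqref{E:rho} hold and
$\oN\ge N\ge N_0$; or
\item[(ii)] $\hat\delta_{-1}\ge\delta-c_\delta$,
$\hat\gamma_{g,-1}\ge\gamma_g-c_{\gamma_g}$, and
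$\hat\gamma^*_s\ge\gamma^*-c_{\gamma^*}$ for every estimate produced with
$s\ge-1$.
\end{itemize}
Then, for every reference with values in $B_{\overline r}$, we have
$\hat S_t^+\ne\emptyset$, $x_t\in B_{\ox}$ and $u_t\in U$ for all $t\ge0$. The
closed loop is finite gain stable, with
\begin{equation}\label{E:final}
\sup_{t\ge0}\|x_t\|\le\max\left\{\|x_0\|,\
\frac{\lambda_1^*\|\mathbf r\|_\infty+\lambda_2^*\|\mathbf e\|_\infty
+\gamma_g\lambda_2^*\sigma+\beta^*}{1-\gamma_g\lambda_2^*\og}\right\}.
\end{equation}
\end{theorem}

\begin{proof}
Statements (a) and (b) of Lemma \ref{L:main} hold in both cases. In case (ii),
(a) is assumed, and (b) follows from
$|u_k-f^*(\omega)|\le\delta+\gamma^*\|\omega-\omega_k\|$.

The trajectory is admissible up to $0$. Suppose that it is admissible up to
$t$. For $0\le k\le t$ we have $\omega_k^+\in B_{\ox}\times B_{\overline r}$
and $\ell_k\le\ell_0$, so at $\omega_k^+$
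\[
\of_k-\uf_k\le\of_0-\uf_0\le2\sigma\le2m_k .
\]
By \eqref{E:feas}, $\hat S_k^+\neq\emptyset$. By \eqref{E:slab} and (b),
$|u_k-f^*(\omega_k^+)|\le m_k$. Assumption \ref{A:cont} then puts both $u_k$
and $f^*(\omega_k^+)$ in $U$. As in \cite{source}, we treat
$v_k\doteq g(x_k,u_k)-g(x_k,f^*(\omega_k^+))$ as a disturbance of the ideal
loop. By Assumption \ref{A:lip}, (a) and \eqref{E:tune},
\[
\|v_k\|\le\gamma_gm_k<G(\og\ox+\sigma).
\]
Apply \eqref{E:gain} to $(v_0,\dots,v_t,0,0,\dots)$ and compare with
\eqref{E:xbar}. This gives $\|x_{t+1}\|<\ox$, so the trajectory is admissible
up to $t+1$, and hence for all time.

In particular $M\doteq\sup_{t\ge0}\|x_t\|$ is finite. Either $M=\|x_0\|$ or,
by \eqref{E:gain},
\[
M\le\lambda_1^*\|\mathbf r\|_\infty
+\lambda_2^*\bigl(\|\mathbf e\|_\infty+\gamma_g(\og M+\sigma)\bigr)+\beta^* .
\]
Since $\gamma_g\lambda_2^*\og<1$, \eqref{E:final} follows. Bounding the
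maximum by the sum gives the form required in Definition \ref{D:fgs}.
\end{proof}

\subsection{Remarks on the hypotheses}\label{S:hyp}
The theorem of \cite{source} is proved there for $\oN\ge N\ge\tilde N$, where
$\tilde N$ is defined as a length that guarantees the accuracy bounds of
\cite[Lemma 4.2]{source}. Those bounds include (ii). Hence case (ii) contains
that theorem, for any $\rho$, for either form of Assumption \ref{A:dense}, and
however the initial estimates are computed. Its hypothesis
$\hat S_0^+\ne\emptyset$ turns out to be redundant. Case (i) replaces the
claim that $\tilde N$ exists. That claim cannot be kept as printed, for two
reasons. Neither example below is part of the proof.

\paragraph{A fixed radius biases the estimates.}
Take the scalar plant $x_{t+1}=u_t+e_t$, the maximum norm, $f^*(x,r)=r$, an
interval $U$ of length $|U|>\rho$, and a record dense among all transitions.
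By \eqref{E:eps} and \eqref{E:gam}, $\hat\delta_{-1}\to\delta+\rho/2$ and
$\hat\gamma_{g,-1}\to1-\rho/|U|$ as $N\to\infty$. So the estimates do not
converge to the true values. Moreover, $\gamma_g\le G$ fails for large $N$ if
$\rho>c_{\gamma_g}|U|$, while the second condition in \eqref{E:rho} reads
$\rho<c_{\gamma_g}|U|$.

\paragraph{Density of the state alone is not enough.}
Take $n_x=1$, the maximum norm, $\epsilon=\overline r=1$, $U=B_{1000}$,
$X=B_{1101}$ and $g(x,u)=u+h(x)$. Here $h(x)=100\sin(x/100)$ outside
$J=(0,0.02)$, and on $J$ the function $h$ is a continuous piecewise linear
spike with peak $h(0.01)=50$. Then $f^*(x,r)=r-h(x)$, $d_t=-e_t$,
$\delta=\gamma_g=\lambda_1^*=\lambda_2^*=1$, $\beta^*=0$, $x^*=0$ and
$\zeta=101$. Restrict the training inputs by
\[
u=1000\ \text{ on } J,\qquad |u|\le20\ \text{ on } B_{10}\setminus J,\qquad
u=-1000\ \text{ on } B_{100}\setminus B_{10}.
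\]
Every state can still be steered out of $B_{100}$, and from there to any point
of $B_{900}$. So there is a record that ends at $x_0=0.01$ and is dense among
the permitted triples $(x,u,e)$ with $x\in B_{900}$. We include in it two
samples with $\omega=(0,0)$, $u=\pm1$, and two with equal inputs and
$\vartheta=\pm101$. The pairs $(x_k,d_k)$ are dense in
$B_{900}\times B_\delta$, and the pairs $(u_k,\vartheta_k)$ in
$U\times B_\zeta$. All training pairs satisfy
\begin{equation}\label{E:ex}
|u_i-u_j|\le2+3\|\omega_i-\omega_j\| .
\end{equation}
This is clear if both or neither of $x_i,x_j$ lie in $J$. Otherwise it follows
from $\|\omega_i-\omega_j\|\ge99$ and $|h(x_i)-h(x_j)|\le150$.

Choose any $\rho\le0.1$, and $c_\delta=c_{\gamma_g}=\frac12$,
$c_{\gamma^*}=4$, $\sigma=2$, $\og=0.1$. For large $N$ we get
$1.5\le\hat\delta_{-1}+c_\delta\le1.65$, $4\le\ell_t\le7$, $G\le1.5$ and
$\ox<6$. Also, each point of $B_6\times B_1$ is within $0.02$ of a training
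regressor. Thus \eqref{E:tune} and Assumption \ref{A:cont} hold, and
$\hat S_0^+\ne\emptyset$.

Let $r_t\equiv0$. Applying \eqref{E:ex} to the two samples at the origin gives
$|u_k|\le1+3\|\omega_k\|$, so $\uf_0(\omega_0^+)\le0\le\of_0(\omega_0^+)$.
Hence $|u_0|\le m_0<3$ and $x_1\in[46,54]$. The point $\omega_1^+$ is then at
distance at least $36$ from every training regressor. By \eqref{E:ex} and
$\ell_1\ge4$,
\[
\of_1(\omega_1^+)-\uf_1(\omega_1^+)\ge72>2m_1 .
\]
Therefore $\hat S_1^+=\emptyset$ for all large $N$, although the density
assumption printed in \cite{source} is satisfied.

\begin{thebibliography}{9}

\bibitem{source}
M. Tanaskovic, L. Fagiano, C. Novara and M. Morari.
\newblock On-line direct data driven controller design approach with automatic
update for some of the tuning parameters.
\newblock {\em arXiv:1506.05267}, 2015.

\bibitem{FN}
L. Fagiano and C. Novara.
\newblock Identification of nonlinear controllers from data: theory and
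computation.
\newblock {\em arXiv:1309.1574}, 2013.

\bibitem{sysid}
M. Tanaskovic, L. Fagiano, C. Novara and M. Morari.
\newblock On-line direct control design for nonlinear systems.
\newblock {\em 17th IFAC Symposium on System Identification}, 144--149, 2015.

\bibitem{automatica}
M. Tanaskovic, L. Fagiano, C. Novara and M. Morari.
\newblock Data-driven control of nonlinear systems: an on-line direct approach.
\newblock {\em Automatica}, 75: 1--10, 2017.

\bibitem{NFM}
C. Novara, L. Fagiano and M. Milanese.
\newblock Direct feedback control design for nonlinear systems.
\newblock {\em Automatica}, 49: 849--860, 2013.

\bibitem{MN}
M. Milanese and C. Novara.
\newblock Set Membership identification of nonlinear systems.
\newblock {\em Automatica}, 40: 957--975, 2004.

\bibitem{calliess}
J.-P. Calliess.
\newblock Lazily adapted constant kinky inference for nonparametric regression
and model-reference adaptive control.
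\newblock {\em arXiv:1701.00178}, 2017.

\end{thebibliography}
\end{document}
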